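# Self-Enforcing Policies under State Aggregation: Sharp Randomization Bounds and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A catalog firm that groups its customers into segments estimates its decision model from data produced by its own mailing policy. A policy is *self-enforcing* if it is optimal for the model estimated in its own steady state. Sun (2003) proved that a randomized self-enforcing policy exists in a finite model when every policy induces an irreducible chain.

We determine how much randomization is needed. Every finite discounted model has a self-enforcing policy whose numbers of active actions satisfy two rank inequalities. Irreducibility is not required, provided that unvisited segments are evaluated by a limit. The inequalities are exact: every profile of active action counts that they permit belongs to the unique self-enforcing policy of some model within the given rank bounds.

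We then study exact computation for a known rational model, under irreducibility and with a fixed number $n\ge2$ of actions. If only one segment hides relevant information, a self-enforcing policy can be found in polynomial time, however large that segment is. If up to $t$ segments do so, for any fixed $t\ge2$, the problem is PPAD-complete. It is already hard when two pairs of states are merged and all other states are observed.

## 1 Introduction

### 1.1 Objectives and Results

In the catalog mailing problem of Sun 2003 [19], each observed state is an aggregate of true states. The mailing policy determines how customers are distributed inside each aggregate, and hence the estimated rewards and transition probabilities. Theorem 9 of [19] shows that this feedback has a fixed point under irreducibility. That theorem does not restrict the form of the fixed point, and Section 3.3.4 of [19] leaves open how to find one.

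We strengthen the theorem in two ways.

1. *Randomization.* Let there be $\tilde m$ aggregated states. Let $r_x$ be the local rank of aggregated state $x$, defined in Section 2.1. It is at most the number of true states in $x$. Let $\rho$ be the rank of the stacked true transition matrices. Theorem 2 gives, in every finite model, a self-enforcing policy with $k_x$ active actions at $x$ such that
$$\sum_x (k_x-r_x+1)^+\le \tilde m, \tag{A}$$
$$\sum_x (k_x-1)\le \rho-1. \tag{B}$$
For reducible chains we use a limiting definition, which agrees with Sun's under irreducibility. Theorem 3 shows that no further restriction on $(k_x)$ follows from bounds on these ranks.

2. *Computation.* Call $x$ *ambiguous* if $r_x\ge2$. Suppose that the true model is given, every policy is irreducible, and the number $n\ge2$ of actions is fixed. With at most one ambiguous state, an exact self-enforcing policy is computable in polynomial time (Theorem 5). With at most $t$ ambiguous states, for fixed $t\ge2$, the problem is PPAD-complete (Theorem 8). Deciding whether some self-enforcing policy exceeds a given estimated profit-to-go is NP-hard with a single merged pair (Proposition 9).

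### 1.2 Literature review

Existence is known for several related notions. De Farias and Van Roy 2000 [5] and Perkins and Pendrith 2002 [15] obtain fixed points under continuous exploration. Van Roy 2006 [20] studies aggregation weighted by invariant distributions and bounds the performance loss. Esponda and Pouzo 2021 [6] prove existence of Berk–Nash equilibria in finite misspecified decision processes, and Anderson et al. 2022 [3] treat infinite spaces. Satpathy 2026 [16] proves existence and finiteness of logit equilibria in communicating models and analyzes their limits. Removing irreducibility by a limit is thus a familiar step, and our definition follows the consistency idea of Kreps and Wilson 1982 [10]. The new content of Theorems 2 and 3 is the pair of inequalities and their exactness.

The closest support bound is due to Montúfar and Rauh 2017 [13]. They show that an *optimal* memoryless policy needs no more actions at an observation than there are true states behind it. That statement fails for self-enforcing policies, as Section 2.2 shows, and (A) is its replacement. Inequality (B) is analogous to the small supports in low-rank games found by Lipton, Markakis and Mehta 2003 [11]. Generic perturbation of payoffs is a classical tool; see Harsanyi 1973 [8].

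PPAD-hardness is known for stationary mean-field games (Yardim, Goldman and He 2024 [21]) and for performative prediction (Anagnostides et al. 2026 [2]). In those problems a feedback map is part of the input. Here the feedback must come from conditioning an ordinary Markov chain on two pairs of states.

Our reduction starts from a theorem of Mehta 2014 [12] and adapts her idea of evaluating a circuit by a parameterized linear program. Bisection along a parameterized program appears in the rank-one algorithm of Adsul et al. 2011 [1]. Computing a degree from signs, and bisecting with it, go back to Stenger 1975 [18] and Kearfott 1979 [9].

### 1.3 Structure of the Paper

Section 2 proves the randomization bounds and their converse. Section 3 treats computation, and Section 4 concludes. The Appendix states the algebraic tools and contains two technical proofs.

## 2 Hidden Information and Randomization

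### 2.1 Notations

The true state space $S$ has $m$ elements. It is partitioned into nonempty sets $S_x$, $x\in X$, with $|X|=\tilde m$. The action set is $U=\{1,\dots,n\}$. Action $a$ has transition matrix $P_a$ and reward vector $g_a$. The discount factor is $\alpha\in(0,1)$. Distributions are row vectors, $\Delta(\cdot)$ denotes a probability simplex, and unmarked norms are maximum norms.

A policy is an element $\lambda\in\Delta(U)^X$. Its transition matrix is
$$P_\lambda(s,\cdot)=\sum_a\lambda_{x,a}P_a(s,\cdot),\qquad s\in S_x.$$
Action $a$ is *active* at $x$ if $\lambda_{x,a}>0$. We write $k_x$ for the number of active actions at $x$.

A system of weights $b=(b_x)$, with $b_x\in\Delta(S_x)$, defines an aggregated model $\mathcal M(b)$ through
$$Q_b(x,a;J)=\sum_{s\in S_x}b_x(s)\Big[g_a(s)+\alpha\sum_{y\in X}P_a(s,S_y)J(y)\Big].$$
Its optimal profit-to-go is denoted by $J_b$. For a positive distribution $p$ on $S$, let $b(p)$ consist of the conditional distributions $p(\cdot\mid S_x)$.

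The observable parameters of a true state are
$$\theta_s=\big(g_a(s),\,P_a(s,S_y)\big)_{a\in U,\,y\in X}.$$
Let $\Theta_x$ be the affine hull of $\{\theta_s:s\in S_x\}$. The *local rank* of $x$ is $r_x=1+\dim\Theta_x\le|S_x|$. If $r_x=1$, then $Q_b(x,a;J)$ does not depend on $b$.

The *transition rank* $\rho$ is the rank of the $mn\times m$ matrix with rows $P_a(s,\cdot)$. These rows are probability vectors, so their affine hull $H$ has dimension $\rho-1$.

#### Equilibrium-Optimality Condition

A policy $\lambda$ is optimal for $\mathcal M(b)$ exactly when some $J\in\mathbb R^X$ satisfies
$$Q_b(x,a;J)\le J(x)\quad\text{for all }x,a,\qquad\text{with equality if }\lambda_{x,a}>0. \tag{E-O}$$
In that case $J=J_b$, and $J$ is also the profit-to-go of $\lambda$ in $\mathcal M(b)$.

The hypothesis of [19, Theorem 9] is the following.

**Assumption (I).** $P_\lambda$ is irreducible for every policy $\lambda$.

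Under (I), let $p_\lambda$ be the steady state distribution and put $b^\lambda=b(p_\lambda)$. The policy $\lambda$ is self-enforcing in the sense of [19] if (E-O) holds with $b=b^\lambda$.

For a general model, fix any positive distribution $\nu$ on $S$. For $\varepsilon\in(0,1)$, let $p_\lambda^\varepsilon$ be the unique solution of
$$p=\varepsilon\nu+(1-\varepsilon)pP_\lambda. \tag{2.1}$$
It is a positive distribution and is continuous in $\lambda$.

**Definition.** A policy $\lambda$ is *self-enforcing* if it satisfies (E-O) for weights $b=\lim_j b(p^{\varepsilon_j}_{\lambda^j})$, for some $\lambda^j\to\lambda$ and $\varepsilon_j\downarrow0$.

By (2.1), every limit point $p$ of $p^{\varepsilon_j}_{\lambda^j}$ is stationary for $P_\lambda$. Moreover, $b_x=p(\cdot\mid S_x)$ whenever $p(S_x)>0$. Under (I) the limit is therefore always $b^\lambda$, and the two definitions coincide.

### 2.2 A Toy Example

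Let $S=\{0,1,2\}$. State $0$ is observed, and states $1,2$ are merged into $y$. There are two actions. Under either action the rewards of the three states are $0,4,-3$. Every transition row is $(\frac12,\frac14,\frac14)$, except that action 2 at state $0$ has row $(\frac14,\frac14,\frac12)$.

Put $\mu=p_\lambda(0)\lambda_{0,2}$. Then $p_\lambda=\frac14(2-\mu,\,1,\,1+\mu)$, and the estimated reward at $y$ is
$$z=\frac{1-3\mu}{2+\mu}.$$
In the estimated model, the advantage $D$ of action 2 at state $0$ satisfies $D=\frac\alpha4(z-D^+)$. Thus $D$ has the sign of $z$.

Never using action 2 there gives $z>0$. Always using it gives $\mu=2/5$ and $z<0$. A self-enforcing policy must therefore have $z=0$, that is, $\lambda_{0,2}=4/5$. Information hidden in one aggregated state has forced randomization at another state that is perfectly observed.

### 2.3 Existence with Few Active Actions

For $\eta\in\mathbb R^{X\times U}$, call $\lambda$ an *$(\varepsilon,\eta)$-fixed point* if it is optimal for $\mathcal M(b(p_\lambda^\varepsilon))$ after $\eta_{x,a}$ is added to the reward of each pair $(x,a)$.

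**Lemma 1** *Fix $\varepsilon\in(0,1)$. An $(\varepsilon,\eta)$-fixed point exists for every $\eta$. For Lebesgue almost every $\eta$, all such fixed points satisfy (A) and (B).*

**Proof.** Assign to $\lambda$ the set of optimal policies of its perturbed model. This set is a nonempty product of faces of simplices. The model and its optimal profit-to-go are continuous in $\lambda$, so the correspondence has a closed graph. Kakutani's theorem gives a fixed point.

Now fix nonempty sets $A_x\subseteq U$ of sizes $k_x$. If a fixed point has these active sets, its weights and profit-to-go satisfy
$$\eta_{x,a}=J(x)-Q_b(x,a;J),\qquad x\in X,\ a\in A_x. \tag{2.2}$$

Suppose that (A) fails, and let $T=\{x:k_x\ge r_x\}$. The right side of (2.2) is a polynomial in $J$ and the point $\sum_s b_x(s)\theta_s\in\Theta_x$. Hence the vector $(\eta_{x,a})_{x\in T,\,a\in A_x}$ lies in the image of a fixed polynomial map on $\mathbb R^X\times\prod_{x\in T}\Theta_x$. The dimension of this domain is
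$$\tilde m+\sum_{x\in T}(r_x-1)<\sum_{x\in T}k_x.$$
The image is therefore a null set, and so is the set of corresponding $\eta$.

Suppose that (B) fails. By (2.1), $p_\lambda^\varepsilon$ is a positive vector in the affine space $\varepsilon\nu+(1-\varepsilon)H$. The positive vectors form a relatively open subset of this space, on which $b(p)$ is smooth. By (2.2), the vector $(\eta_{x,a})_{x\in X,\,a\in A_x}$ lies in a smooth image of a manifold of dimension
$$\tilde m+\rho-1<\sum_x k_x.$$
This again confines $\eta$ to a null set.

There are finitely many choices of $(A_x)$, which proves the lemma. ∎

**Theorem 2** *Every finite discounted model has a self-enforcing policy that satisfies (A) and (B).*

**Proof.** Take $\varepsilon_j\downarrow0$. By Lemma 1, choose $\eta^j\to0$ and $(\varepsilon_j,\eta^j)$-fixed points $\lambda^j$ satisfying (A) and (B). Their profit-to-go vectors are bounded. Pass to a subsequence along which the policies, weights and profit-to-go vectors converge, and the active sets are constant.

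The inequalities in (E-O) pass to the limit. An action that is active in the limit is active along the subsequence, so its equality also passes to the limit. The limiting policy is thus self-enforcing. Its active sets are contained in those of the subsequence, and the left sides of (A) and (B) are nondecreasing in each $k_x$. ∎

Inequality (A) has three immediate consequences.

- The total number of active state-action pairs is at most $\sum_x r_x\le m$, however many actions are available.
- If $t$ states are ambiguous, then $\sum_{x:r_x=1}(k_x-1)\le t$. At most $t$ of the remaining states are randomized, however large the ambiguous states are.
- If no state is ambiguous, the policy is deterministic, as in classical dynamic programming.

### 2.4 The Bounds Are Exact

Call $x$ *slack* if $k_x<r_x$. Subtracting the number of non-slack states from both sides of (A) gives the equivalent form
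$$\sum_x(k_x-r_x)^+\le\#\{x:x\text{ is slack}\}. \tag{2.3}$$
The next construction lets each slack state support one extra action somewhere else.

**Theorem 3** *Fix $X$, $n$ and $\alpha\in(0,1)$. Let $r_x$, $\rho$ and $k_x\le n$ be positive integers satisfying (A) and (B). There is a model with $|S_x|=r_x$, transition rank at most $\rho$, and strictly positive transition probabilities that has exactly one self-enforcing policy. This policy has exactly $k_x$ active actions at each $x$.*

**Proof.** Let $S_x=\{(x,1),\dots,(x,r_x)\}$, and let $E$ be the set of state-action pairs $(x,a)$ with $2\le a\le k_x$. We assign a true state $s_e$ to each $e=(x,a)\in E$.

- If $a\le r_x$, call $e$ *local* and let $s_e$ be the true state $(x,a)$.
- If $a>r_x$, call $e$ *remote* and let $s_e=(y,r_y)$ for a slack state $y$. By (2.3), different remote pairs can be given different slack states.

The states $s_e$ are distinct, and none has second coordinate 1. Let $y_e$ be the aggregated state containing $s_e$.

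*Transitions.* Let $u_x$ be uniform on $S_x$. Put $u=\tilde m^{-1}\sum_xu_x$, $\delta=1/(2\tilde m)$ and $c=\delta/n$. For $e=(x,a)\in E$, put $w_e=\mathbf 1_{s_e}-u_x$.

From every state of $S_x$, action $a$ has row $u+\delta w_e$ if $e=(x,a)\in E$, and row $u$ otherwise. All rows are positive and give mass at least $\delta$ to every $S_y$. Their rank is at most $1+|E|\le\rho$.

For a policy $\lambda$, write $p=p_\lambda$ and $\mu_e=p(S_x)\lambda_{x,a}$ for $e=(x,a)$. Stationarity gives
$$p=u+\delta\sum_e\mu_ew_e,\qquad\text{and hence}\qquad p(s_e)-p(y_e,1)=\delta\mu_e. \tag{2.4}$$

*Rewards.* On $S_{y_e}$ define
$$\psi_e=c-\delta^{-1}\big(\mathbf 1_{s_e}-\mathbf 1_{(y_e,1)}\big).$$
By (2.4), its mean under the steady state weights is
$$z_e=c-\mu_e/p(S_{y_e}).$$
On $S_x$, let $\beta_x=\psi_e$ if $x=y_e$ for a remote pair $e$, and let $\beta_x=0$ otherwise. The reward of action $a$ on $S_x$ is
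$$\begin{cases}\beta_x+\psi_e&\text{if }e=(x,a)\text{ is local},\\ \beta_x&\text{if }a=1\text{ or }(x,a)\text{ is remote},\\ \beta_x-1&\text{if }a>k_x.\end{cases}$$

*Active actions.* By Theorem 2 there is a self-enforcing policy. Let $\lambda$ be any such policy, let $J$ be its profit-to-go, and let $\bar J=\tilde m^{-1}\sum_xJ(x)$. Abbreviate $Q_{b^\lambda}(x,a;J)$ to $Q(x,a)$.

Actions $a>k_x$ are strictly worse than action 1 and are inactive. For $e=(x,a)\in E$,
$$Q(x,a)-Q(x,1)=\begin{cases}z_e&\text{if }e\text{ is local},\\ \alpha\delta\,(J(y_e)-J(x))&\text{if }e\text{ is remote}.\end{cases} \tag{2.5}$$
Consider the following property of $e=(x,a)$:

$(*)$ If $a$ is active at $x$, then $z_e\ge0$. If action 1 is active at $x$, then $z_e\le0$.

Suppose that $(*)$ holds for all pairs of $E$ at $x$. Its first part gives $\mu_e\le c$ for each of them. Their sum is less than $nc=\delta\le p(S_x)$, so action 1 is active. The second part then gives $z_e\le0$, so $\mu_e>0$. By the first part again, $z_e=0$. Thus exactly the actions $1,\dots,k_x$ are active at $x$.

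By (2.5), property $(*)$ holds for local pairs. All pairs of $E$ at a slack state are local, so action 1 is active at every slack state.

Now let $e=(x,a)$ be remote. Since $y_e$ is slack,
$$J(y_e)=Q(y_e,1)=z_e+\alpha\bar J.$$
Since $x$ is not slack, $\beta_x=0$ and $Q(x,1)=\alpha\bar J$. Put $\omega=J(x)-Q(x,1)\ge0$. Then
$$Q(x,a)-Q(x,1)=\alpha\delta(z_e-\omega).$$
If $a$ is active, this difference is nonnegative, so $z_e\ge0$. If action 1 is active, then $\omega=0$ and the difference is nonpositive, so $z_e\le0$. Hence $(*)$ holds for every pair.

*Uniqueness.* The equations $z_e=0$ and (2.4) give
$$\mu_e=c\Big(\frac1{\tilde m}+\delta\sum_{e'}\mu_{e'}w_{e'}(S_{y_e})\Big),\qquad e\in E.$$
The right side is a contraction in $\mu$, because $|w_{e'}(S_y)|\le1$ and $c\delta|E|<1$. This determines $\mu$, then $p$, and then $\lambda$. ∎

Together, the two theorems give a characterization. Among models with local ranks at most $r_x$ and transition rank at most $\rho$, a profile $(k_x)\in\{1,\dots,n\}^X$ belongs to the unique self-enforcing policy of some model **if and only if** it satisfies (A) and (B).

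## 3 Computing Fixed Points

### 3.1 Notations

In this section $n\ge2$ is fixed. The input is the true model and its partition, with rational data written in binary, and it is promised to satisfy (I). An exact policy is returned as a vector of real algebraic numbers. We use three standard algorithms for polynomial systems in a fixed number of variables, stated as (R1)–(R3) in Appendix A.1.

Let $\tau_s(\lambda)$ be the determinant of $I-P_\lambda$ with row and column $s$ deleted. By the Markov chain tree theorem, $\tau_s(\lambda)$ is the total weight of the spanning trees directed toward $s$. It is positive under (I), and
$$b^\lambda_x(s)=\frac{\tau_s(\lambda)}{\sum_{s'\in S_x}\tau_{s'}(\lambda)}. \tag{3.1}$$
If $\lambda$ is a rational affine function of a fixed number of variables, the $\tau_s$ are polynomials of degree less than $m$ that can be computed in polynomial time.

Let $Y\subseteq X$ be a nonempty set containing all ambiguous states. For $x\notin Y$ we may drop $b$ from $Q_b(x,a;J)$. For $v\in\mathbb R^Y$, let $J^v$ be the unique solution of
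$$J^v=v\ \text{ on }Y,\qquad J^v(x)=\max_aQ(x,a;J^v)\ \text{ for }x\notin Y. \tag{3.2}$$
For rational $v$, it can be computed by linear programming.

Put $G=\max_{s,a}|g_a(s)|$ and $M=(G+1)/(1-\alpha)$. The usual contraction argument gives
$$\|J^v-J^{v'}\|\le\|v-v'\|,\qquad\text{and}\qquad \|J^v\|\le M\ \text{ if }\|v\|\le M. \tag{3.3}$$

### 3.2 One Ambiguous State

Let $Y=\{y\}$. Write a policy as $(\sigma,\xi)$, where $\xi\in\Delta(U)$ is used at $y$ and $\sigma$ is used elsewhere. Call $(v,\sigma)$ *admissible* if $|v|\le M$ and $\sigma$ uses only maximizing actions in (3.2). For such a pair define
$$f_a(\xi)=Q_{b^{(\sigma,\xi)}}(y,a;J^v)-v.$$
A *completion* of $(v,\sigma)$ is a vector $\xi\in\Delta(U)$ such that
$$f_a(\xi)\le0\quad\text{and}\quad\xi_af_a(\xi)=0\qquad\text{for all }a. \tag{3.4}$$
A completion makes $(\sigma,\xi)$ self-enforcing, with $J=J^v$ in (E-O).

We would like to bisect on $v$. However, for one admissible pair there may be several mixtures $\xi$ supported on maximizers of $f(\xi)$, and the sign of $\max_a f_a(\xi)$ may differ among them. We therefore use a parity to choose the direction.

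Let $\Sigma=\{\zeta\in\mathbb R^n:\|\zeta\|_1=1\}$, and split $\zeta=\zeta^+-\zeta^-$ into its positive and negative parts. Define
$$\Phi(\zeta)=\|\zeta^+\|_1\,f\big(\zeta^+/\|\zeta^+\|_1\big)+\zeta^-,$$
where the first term is zero if $\zeta^+=0$. Since $f$ is bounded and continuous, $\Phi$ is jointly continuous in $(v,\sigma,\zeta)$.

If $\Phi(\zeta)=0$, then $\zeta^+\ne0$ and $\zeta^+/\|\zeta^+\|_1$ is a completion. For a pair without a completion, we can thus define $\deg(v,\sigma)$ as the degree modulo 2 of $\Phi/\|\Phi\|_1:\Sigma\to\Sigma$.

**Lemma 4**

*(a) Admissible pairs with $v=-M$ have no completion and have degree 0. Those with $v=M$ have no completion and have degree 1.*

*(b) The degree is constant along any continuous path of admissible pairs without completions.*

*(c) Given a rational admissible pair, in polynomial time one can either find a completion or establish that none exists and compute the degree.*

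**Proof.** If $v=-M$, then (3.3) gives $f_a\ge M-G-\alpha M=1$. There is no completion, and $\Phi$ is nonnegative. The normalized map is not onto, so its degree is 0.

If $v=M$, then $f_a\le-1$, and again there is no completion. When some $\zeta_a>0$, both $\Phi_a(\zeta)$ and $-\zeta_a$ are negative. When $\zeta^+=0$, we have $\Phi(\zeta)=-\zeta$. The straight-line homotopy from $\Phi$ to $\zeta\mapsto-\zeta$ therefore avoids zero, and the degree is 1.

Part (b) is homotopy invariance. Part (c) is proved in Appendix A.2. ∎

**Theorem 5** *Fix $n$. Given a rational model satisfying (I) with at most one ambiguous state, an exact self-enforcing policy can be computed in polynomial time.*

**Proof.** For deterministic $\sigma$, let $I_\sigma$ be the set of $v$ for which $(v,\sigma)$ is admissible. Replacing the maximum in (3.2) by the action $\sigma(x)$ gives a linear system whose solution is affine in $v$. The pair is admissible exactly when $|v|\le M$ and this solution satisfies the Bellman inequalities outside $y$.

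Thus $I_\sigma$ is empty or a closed interval, and $J^v$ is affine on it. By Cramer's rule, its endpoints are rationals with denominators at most $2^L$. Here $L$ is a computable polynomial bound that does not depend on $\sigma$. Any two distinct endpoints, of the same or different intervals, differ by at least $2^{-2L}$.

*Bisection.* Maintain admissible pairs $(v_0,\sigma_0)$ and $(v_1,\sigma_1)$ with $v_0<v_1$, deterministic policies, no completions, and degrees 0 and 1 respectively. By Lemma 4(a), we can start with $v_0=-M$ and $v_1=M$.

At the midpoint, solve (3.2), choose a deterministic maximizing policy, and apply Lemma 4(c). If a completion is found, stop. Otherwise replace the pair that has the same degree. After polynomially many steps, $v_1-v_0<2^{-2L}$.

*A short path.* Let $v_*=\min\{v_1,\max I_{\sigma_0}\}$. Then $v_*\in I_{\sigma_0}\cap[v_0,v_1]$. Also $v_*\in I_{\sigma_1}$, since otherwise
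$$v_0\le\max I_{\sigma_0}<\min I_{\sigma_1}\le v_1,$$
contrary to the separation of endpoints.

Join the two pairs as follows.

1. Move $v$ from $v_0$ to $v_*$, keeping $\sigma_0$.
2. At $v_*$, change $\sigma_0$ into $\sigma_1$ one state at a time, by linear interpolation.
3. Move $v$ from $v_*$ to $v_1$, keeping $\sigma_1$.

This path is admissible and has at most $\tilde m+1$ segments. Its ends have different degrees, so by Lemma 4(b) some point on it has a completion.

On each segment, $v$, $\sigma$ and $J^v$ are affine in one parameter. After the positive denominator in (3.1) is cleared, (3.4) becomes a polynomial system in that parameter and $\xi$. It has $n+1$ variables and polynomial size. Applying (R1) to each segment finds a completion. ∎

### 3.3 Multiple Ambiguous States

A *linear circuit* is built from rational constants, addition, multiplication by rational constants, and maximum. We use the following result.

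**Theorem (Mehta [12, Theorem 14]).** *Given a linear circuit computing a map $F:[0,1]^2\to[0,1]^2$, finding an exact fixed point of $F$ is PPAD-hard.*

In the next construction the observed states evaluate the circuit, and each merged pair stores one input.

**Lemma 6** *Fix a rational $\alpha\in(0,1)$ and $t\in\{1,2\}$. From a linear circuit $F:[0,1]^t\to[0,1]^t$ one can construct in polynomial time a model with two actions, $t$ merged pairs, and all other states observed. The number $m$ of states is linear in the number of gates, and every transition probability lies in $[\frac1{2m},\frac3{2m}]$. There is a linear map $b\mapsto z(b)\in\mathbb R^t$ with the following properties.*

*(a) $\mathcal M(b)$ depends on $b$ only through the rewards of the merged states. Under both actions, the reward of the $i$th merged state is a fixed positive multiple of $z_i(b)$.*

*(b) If $\lambda$ is self-enforcing, then $z(b^\lambda)$ is a fixed point of $F$. A rational fixed point can be recovered in polynomial time from the active sets of $\lambda$.*

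*(c) If $t=1$, every fixed point of $F$ equals $z(b^\lambda)$ for some self-enforcing $\lambda$.*

**Proof.** Add gates that clip the inputs to $[0,1]$. This extends $F$ to a map $\mathbb R^t\to[0,1]^t$ with the same fixed points.

List the gate values as $\gamma_1,\dots,\gamma_N$, where $\gamma_i=z_i$ for $i\le t$ and
$$\gamma_j=\max_{a\in\{1,2\}}\Big(c_{ja}+\sum_{1\le i<j}c_{jai}\gamma_i\Big),\qquad j>t. \tag{3.5}$$
A gate that is not a maximum has two identical expressions. At the end of the list include, for each $i\le t$, a gate $d_i$ whose first expression is $F_i(z)-z_i$ and whose second is $0$.

The aggregated states are $0,1,\dots,N$. For $1\le i\le t$ let $S_i=\{i^+,i^-\}$. All other aggregated states are singletons, so $m=N+1+t$. Let $u$ be uniform on $S$ and $u_i$ uniform on $S_i$. Put
$$C=1+\max_{j,a}\sum_i|c_{jai}|,\qquad \kappa=\frac{\alpha}{4mC}.$$

The model is as follows.

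- State $0$ has reward $0$ and row $u$ under both actions.
- State $i^\pm$ has reward $\pm24m\kappa^i$ and row $u$ under both actions.
- For $j>t$, action $a$ at state $j$ has reward $\kappa^jc_{ja}$ and row
$$u+\frac1\alpha\sum_{1\le i<j}\kappa^{j-i}c_{jai}(u_i-u_0).$$
- At state $d_i$, the vector $\frac1{4m}(\mathbf 1_{i^+}-\mathbf 1_{i^-})$ is also added to the row of action 1 and subtracted from the row of action 2.

Each of the two perturbations of $u$ sums to zero and changes any entry by at most $1/(4m)$. This proves the bounds on the transition probabilities. The second perturbation does not change the aggregated transitions.

Define $z_i(b)=24m\,(b_i(i^+)-b_i(i^-))$. The reward of merged state $i$ is then $\kappa^iz_i(b)$, and (a) follows.

Let $J=J_b$. The row $u$ has discounted continuation value $J(0)$. Hence $J(i)-J(0)=\kappa^iz_i(b)$ for $1\le i\le t$, and for $j>t$,
$$Q_b(j,a;J)-J(0)=\kappa^jc_{ja}+\sum_{1\le i<j}\kappa^{j-i}c_{jai}\,(J(i)-J(0)).$$
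By induction, $J(j)-J(0)=\kappa^j\gamma_j$, where the circuit is evaluated at $z(b)$. The optimal actions at $j$ are exactly the maximizers in (3.5).

For any policy, only the rows of $d_i$ treat $i^+$ and $i^-$ differently. Stationarity therefore gives
$$z_i(b^\lambda)=12\,\frac{p_\lambda(d_i)}{p_\lambda(S_i)}\,(2\lambda_{d_i,1}-1). \tag{3.6}$$
Since $p_\lambda(d_i)\ge1/(2m)$ and $p_\lambda(S_i)\le3/m$, the coefficient of $2\lambda_{d_i,1}-1$ is at least 2.

Let $\lambda$ be self-enforcing and put $z=z(b^\lambda)$. If $F_i(z)>z_i$, only action 1 is optimal at $d_i$. Then (3.6) gives $z_i\ge2>F_i(z)$, a contradiction. If $F_i(z)<z_i$, only action 2 is optimal, and $z_i\le-2<F_i(z)$ is again a contradiction. Thus $F(z)=z$.

To recover a rational fixed point, choose one active action at each gate state. Require that its expression equal $\gamma_j$ and be at least the other expression. Require also that the outputs of $F$ equal the inputs. This linear system is feasible, and every solution gives a fixed point. Linear programming completes the proof of (b).

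For (c), let $z$ be a fixed point. At every gate state except $d_1$, choose an action that is maximizing at input $z$. Choose any actions at states $0$ and $1$. As $\lambda_{d_1,1}$ runs from 0 to 1, the value (3.6) moves continuously from at most $-2$ to at least $2$. At some point it equals $z$. Both actions at $d_1$ are then optimal, so the policy is self-enforcing. ∎

The matching upper bound is proved in Appendix A.3.

**Proposition 7** *Fix $n$ and $t$. For rational models satisfying (I) with at most $t$ ambiguous states, computing an exact self-enforcing policy reduces in polynomial time to a problem in PPAD.*

**Theorem 8** *Fix $n\ge2$ and $t\ge2$. Computing an exact self-enforcing policy of a rational model satisfying (I) with at most $t$ ambiguous states is PPAD-complete. Hardness holds for every fixed rational $\alpha\in(0,1)$, even when only two pairs of states are merged and all transition probabilities lie in $[\frac1{2m},\frac3{2m}]$.*

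**Proof.** Membership is Proposition 7. Hardness follows from Mehta's theorem and Lemma 6(b). For $n>2$, add copies of action 2. ∎

### 3.4 Multiple Fixed Points

Section 3.3.3 of [19] gives an example with several self-enforcing policies and suggests looking for the best one. This is hard even in the setting of Theorem 5.

**Proposition 9** *Fix a rational $\alpha\in(0,1)$. Consider models with two actions, positive transition probabilities, one merged pair, and all other states observed.*

*(a) For every $k\ge1$, such a model with $O(k)$ states has self-enforcing policies with $2^k$ different estimated profit-to-go vectors.*

*(b) It is NP-hard to decide whether some self-enforcing policy has estimated profit-to-go above a given rational number at the merged state.*

**Proof.** Apply Lemma 6 with $t=1$. The optimal profit-to-go at the merged state is strictly increasing in its reward, and hence in $z$. The values of $z$ attained by self-enforcing policies are exactly the fixed points of $F$.

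Let $T(z)=\min\{2z,2-2z\}$ be the tent map. Its $k$th iterate has $2^k$ fixed points and a circuit of size $O(k)$. This proves (a).

For (b), take a formula in conjunctive normal form with $k$ variables. Give the positive and negative literals of variable $i$ the values
$$\pm2^{k+1}\big(T^{i-1}(z)-\tfrac12\big),$$
clipped to $[0,1]$. Let $\varphi(z)$ be the minimum over clauses of the largest literal value in the clause. Put $F(z)=\min\{z,\varphi(z)\}$.

Opposite literals are never both positive. If the formula is unsatisfiable, then $\varphi\equiv0$ and the only fixed point is 0.

At the $2^k$ points $z=(2j+1)/2^{k+1}$ in $[0,1]$, the numbers $T^{i-1}(z)-\frac12$, $i\le k$, have absolute value at least $2^{-k-1}$. They realize every sign pattern, because each branch of $T$ maps onto $[0,1]$. If the formula is satisfiable, one of these points has $\varphi(z)=1$ and is a positive fixed point.

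Take as the threshold the optimal profit-to-go at the merged state when $z=0$. It is computable by linear programming, and it is exceeded exactly when the formula is satisfiable. ∎

### 3.5 Further Discussions

Inequalities (A) and (B) impose no restriction when every $r_x\ge n$ and $\rho>\tilde m(n-1)$. Theorem 3 shows that in this range all actions can be needed at all states.

The algorithms use the true model, so they do not by themselves give a batch online learning procedure. We also do not claim that the particular policy they return satisfies (A) and (B).

The hardness in Theorem 8 concerns exact solutions. Appendix A.3 also gives an approximation scheme for fixed $n$ and $t$. The exponents in all these running times depend on the fixed parameters.

## 4 Conclusions

In a finite aggregated model, the local ranks and the transition rank determine exactly which numbers of active actions can be forced on a self-enforcing policy. Hidden information can force randomization at an observed state, but each ambiguous state accounts for at most one such extra action.

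For known models satisfying (I), with a fixed number of actions, the number of ambiguous states governs the difficulty of exact computation. One ambiguous state of any size can be handled in polynomial time. Two merged pairs already make the problem PPAD-complete.

## Appendix A: Algebraic Tools and Remaining Proofs

### A.1 Polynomial Systems in a Fixed Number of Variables

Suppose that semialgebraic sets are given by Boolean combinations of sign conditions on densely encoded integer polynomials. When the total number of variables is fixed, the following tasks take polynomial time in the bit model. See Basu, Pollack and Roy [4, Chapters 5 and 11–14] and Schwartz and Sharir [17].

**(R1)** Decide whether a set is nonempty and, if so, return a real algebraic point in it.

**(R2)** Eliminate the quantifiers from a first-order formula over the reals.

**(R3)** Triangulate a compact set $Z$ compatibly with given semialgebraic subsets. The output is a finite simplicial complex $K$, for which there is a homeomorphism $\chi:|K|\to Z$, and for each subset the list of open simplices whose images form that subset.

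### A.2 Proof of Lemma 4(c)

By (3.1) and (R1), we can decide whether (3.4) has a solution and find one if it does. Suppose that it has none.

The $2n$ sets $O_a^\pm=\{\zeta\in\Sigma:\pm\Phi_a(\zeta)>0\}$ are open and cover $\Sigma$. They have semialgebraic descriptions of polynomial size. To obtain these, work in each orthant, clear positive denominators where $\zeta^+\ne0$, and use $\Phi(\zeta)=-\zeta$ where $\zeta^+=0$.

Apply (R3) to $\Sigma$ and these sets. Label each vertex of $K$ by a signed unit vector $\pm e_a$ such that its image lies in $O_a^\pm$. The preimage of $O_a^\pm$ is open and is a union of open simplices. It therefore contains every open simplex incident to that vertex.

It follows that no simplex carries opposite labels. The labels thus extend to a simplicial map $\ell:|K|\to\Sigma$, where $\Sigma$ is triangulated as the boundary of the cross-polytope.

If $w$ lies in an open simplex, every label of that simplex has positive inner product with $\Phi(\chi(w))$. Hence $\ell(w)\cdot\Phi(\chi(w))>0$. The straight-line homotopy between $\ell$ and $\Phi\circ\chi$ avoids zero, so the required degree is that of $\ell$. Modulo 2, it is the number of $(n-1)$-simplices labeled $e_1,\dots,e_n$. These can be counted in polynomial time. ∎

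### A.3 Proof of Proposition 7

If no state is ambiguous, Theorem 5 applies. Otherwise let $Y$ be the set of ambiguous states, and put $d=n|Y|\le nt$.

Let $\tilde J_\lambda$ be the profit-to-go of $\lambda$ in $\mathcal M(b^\lambda)$. Define the residual
$$R(\lambda)=\max_{x,a}\big[Q_{b^\lambda}(x,a;\tilde J_\lambda)-\tilde J_\lambda(x)\big].$$
It is continuous and nonnegative, and it vanishes exactly at the self-enforcing policies.

*Step 1: a gap.* Let $\pi_0,\dots,\pi_d$ be deterministic policies. By (3.1) and Cramer's rule, $R(\sum_jw_j\pi_j)$ is a maximum of $\tilde mn$ rational functions of $w\in\Delta(\{0,\dots,d\})$. These functions have positive denominators and can be computed in polynomial time.

By (R2), the range of this maximum is described by univariate integer polynomials of polynomial bit size. Its minimum is a boundary point of the range, and hence a root of one of the nonzero polynomials. Cauchy's root bound gives a computable polynomial bound $L'$, independent of the $\pi_j$, such that the minimum is either zero or greater than $2^{-L'}$.

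It therefore suffices to find $d+1$ deterministic policies with a convex combination whose residual is at most $\epsilon=2^{-L'}$. An exact zero of $R$ in their convex hull then exists, and (R1) finds it.

*Step 2: a Brouwer map.* Let $B=[-M,M]^{Y\times U}$. For $q\in B$, put $v(q)_y=\max_aq_{y,a}$. Let $\pi^q$ be the deterministic policy that maximizes $q_{y,a}$ at $y\in Y$ and $Q(x,a;J^{v(q)})$ at $x\notin Y$. Break ties by the smallest index.

Take the standard Kuhn triangulation of $B$ with grid spacing
$$h=\frac{2M}{\lceil 8M/((1-\alpha)\epsilon)\rceil}\le\frac{(1-\alpha)\epsilon}{4}.$$
Let $\lambda(q)$ be the piecewise linear interpolation of the policies $\pi^q$ at the grid points. Writing $Q_b^*(x,a)=Q_b(x,a;J_b)$, define
$$\Gamma(q)=\big(Q^*_{b^{\lambda(q)}}(y,a)\big)_{y\in Y,\,a\in U}.$$
This map sends $B$ into itself and can be evaluated exactly at rational points in polynomial time.

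Its Lipschitz constant is at most exponential in a polynomial of the input size, for three reasons.

- The interpolation $\lambda(q)$ has Lipschitz constant $O(d/h)$.
- Every policy $\lambda$ satisfies $P_\lambda\ge P_\pi/n$ for some deterministic $\pi$. By (I) and the tree theorem, $\tau_s(\lambda)\ge(p_{\min}/n)^{m-1}$, where $p_{\min}$ is the smallest positive transition probability. The derivatives of $\tau_s$ are at most exponential, so the same holds for (3.1).
- The contraction argument gives $\|Q_b^*-Q_{b'}^*\|\le\frac{M}{1-\alpha}\max_x\|b_x-b'_x\|_1$.

For a polynomial-time computable self-map of a box with such a Lipschitz bound, finding $q$ with $\|\Gamma(q)-q\|\le h$ is in PPAD, with $h$ given in binary (Papadimitriou [14]; Etessami and Yannakakis [7, Section 2]).

*Step 3: the residual.* Take such a $q$, and let $q_0,\dots,q_d$ be the vertices of a grid simplex containing it. Put $\lambda=\lambda(q)$ and $b=b^\lambda$. Then $\|q_j-\Gamma(q)\|\le2h$. Since $J_b=J^{v(\Gamma(q))}$, (3.3) gives $\|J^{v(q_j)}-J_b\|\le2h$.

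At every state $x$, the policy $\pi^{q_j}$ therefore maximizes a function within $2h$ of $Q_b^*(x,\cdot)$. So every active action of $\lambda$ satisfies $Q_b^*(x,a)\ge J_b(x)-4h$, and consequently
$$0\le J_b(x)-\tilde J_\lambda(x)\le\frac{4h}{1-\alpha}\le\epsilon\qquad\text{for all }x.$$
Also $Q_b(x,a;\tilde J_\lambda)\le Q_b^*(x,a)\le J_b(x)$ for all $x,a$. Hence $R(\lambda)\le\epsilon$, and the policies $\pi^{q_0},\dots,\pi^{q_d}$ are as required in Step 1. ∎

Steps 2 and 3 apply to any rational $\epsilon>0$. Enumerating the grid simplices and applying (R1) to each finds a policy with $R\le\epsilon$. For fixed $n$ and $t$, this takes time polynomial in the input size and $M/((1-\alpha)\epsilon)$.
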